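# A Short Proof and a Correction of the Convergence Rates for Fast Multilevel Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $L_2$ convergence rates of the covariance estimators in fast multilevel functional principal component analysis (Cui et al., 2023). The setting has known means, equal numbers of visits, a common grid, bounded fourth moments, smooth covariances, and P-splines with equally spaced knots and a nonrandom smoothing parameter. The proof uses only linear algebra and three textbook facts about splines. It also shows that the published theorem attaches the measurement error term to the wrong level. The between-subject bound holds even without that term. The within-subject bound is false as printed, and we determine exactly when it holds. After an explicit correction of the within-subject estimator, both published bounds hold with no further assumption.

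**Keywords:** covariance estimation; measurement error; multilevel models; penalized splines

## 1 Introduction

Many studies record a curve for each participant on several occasions. Multilevel functional principal component analysis (MFPCA) (Di et al., 2009) describes such data through a between-subject covariance $K_B$ and a within-subject covariance $K_W$. Fast MFPCA (Cui et al., 2023) estimates both by fast covariance estimation (FACE) (Xiao et al., 2016), which applies a P-spline smoother (Eilers and Marx, 1996) to the rows and columns of a sample covariance matrix. Theorem 1 of Cui et al. (2023) bounds the mean integrated squared errors of the two estimators.

The closest earlier result is Theorem 4.1 of Xiao (2020), for single-level data. It belongs to a line of work that analyzes the matrix formula for spline estimators (Claeskens et al., 2009; Xiao, 2019; Zhou et al., 1998). For derivative penalties, Huang and Su (2021) argue instead with the norm formed by adding the penalty to the squared error. Their bound on the squared shrinkage bias is of the order of the smoothing parameter, which under light penalization is larger than the bound needed here. We use the same kind of norm and recover the sharper order. The effect of measurement error on the diagonal of a sample covariance is well known (Berger and Holzmann, 2024; Di et al., 2009; Yao et al., 2005).

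Our proof reduces the problem to three properties of the univariate smoother: (1) it is a contraction on the grid, so the variance is controlled by that of the unsmoothed entries; (2) its shrinkage bias follows from one Cauchy–Schwarz inequality, for few and many knots alike; and (3) its spectrum can be compared with that of a circulant matrix, which gives the exact order of the measurement error bias. The between-subject bound needs only the first two. We use no entrywise bounds on inverse matrices, no bivariate approximation theorem, no enumeration of fourth-moment index patterns, and no result from the asymptotic theory of penalized splines.

One of the two published bounds cannot be proved, because it is false. Cui et al. (2023, Section 4) explain its form by the unbiasedness of the empirical within-subject covariance. Their Section 3.2 asserts unbiasedness only for noiseless data, and with noise it is the empirical between-subject covariance that is unbiased. We prove the theorem with the measurement error term moved to the correct level, give a counterexample to the printed version, and repair the estimator so that the printed version holds. Our comparisons refer to the main text of Cui et al. (2023). Their supplement, which contains the original proof, was not available to us.

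Sections 2 and 3 define the model and the estimators. Section 4 states the results, and Section 5 discusses them. Complete proofs are in the supplementary material at the end of this paper.

## 2 Multilevel Functional Data

There are $I$ subjects, each with $J\ge2$ visits, observed at points $s_1,\dots,s_L$ of $\mathcal S=[0,1]$. As in the theory of Cui et al. (2023), the mean functions are known. After they are subtracted, the data are
$$Y_{ij\ell}=Z_i(s_\ell)+W_{ij}(s_\ell)+\epsilon_{ij\ell},$$
where $Z_i$ has covariance $K_B$, $W_{ij}$ has covariance $K_W$, and $\epsilon_{ij\ell}$ has variance $\sigma^2$. Put $K_T=K_B+K_W$. For a function $K$ on $\mathcal S^2$, let $\mathbf K$ be the matrix with entries $K(s_\ell,s_{\ell'})$.

With $\mathbf Y_{ij}=(Y_{ij1},\dots,Y_{ijL})^T$, the moment estimators are
$$\widehat{\mathbf K}_T=\frac1{IJ}\sum_{i,j}\mathbf Y_{ij}\mathbf Y_{ij}^T,\qquad
\widehat{\mathbf K}_W=\frac1{2IJ(J-1)}\sum_i\sum_{j\ne k}(\mathbf Y_{ij}-\mathbf Y_{ik})(\mathbf Y_{ij}-\mathbf Y_{ik})^T,$$
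and $\widehat{\mathbf K}_B=\widehat{\mathbf K}_T-\widehat{\mathbf K}_W$. The weights are the equal weights that satisfy the constraints in Section 3.2 of Cui et al. (2023).

## 3 Fast MFPCA

### 3.1 FACE

Let $\mathbf b(s)=(B_1(s),\dots,B_c(s))^T$ contain the $c$ B-splines of order $m$ on equally spaced knots, extended beyond $\mathcal S$ as in Eilers and Marx (1996). A *spline* is a function $\mathbf b^T\theta$ on $\mathcal S$. Let $\mathbf B$ be the $L\times c$ matrix with rows $\mathbf b(s_\ell)^T$, and let $\mathbf D$ be the $(c-q)\times c$ matrix of differences of order $q\ge1$. For a nonrandom $\lambda\ge0$, define
$$h=c^{-1},\qquad h_e=\max\{h,\lambda^{1/(2q)}\},\qquad \mathbf P=h^{1-2q}\mathbf D^T\mathbf D.$$
Cui et al. (2023) leave the details of $\mathbf P$ to their supplement. The scaling above is the one under which their $h_e$ is the effective bandwidth (Xiao, 2019). Our proofs are unchanged for any penalty matrix whose quadratic form lies between fixed positive multiples of this one.

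Set
$$\mathbf G_L=\mathbf B^T\mathbf B/L,\qquad \mathbf A=\mathbf G_L+\lambda\mathbf P,\qquad \mathbf S=\mathbf B\mathbf A^{-1}\mathbf B^T/L.$$
FACE maps an $L\times L$ matrix $\mathbf M$ linearly to the surface
$$(\mathcal T\mathbf M)(s,t)=\mathbf b(s)^T\boldsymbol\Theta(\mathbf M)\mathbf b(t),\qquad
\boldsymbol\Theta(\mathbf M)=L^{-2}\mathbf A^{-1}\mathbf B^T\mathbf M\mathbf B\mathbf A^{-1}.$$
The values of this surface on the grid form the matrix $\mathbf{SMS}$.

### 3.2 Multilevel FACE

The estimators are $\widetilde K_W=\mathcal T\widehat{\mathbf K}_W$ and $\widetilde K_B=\mathcal T\widehat{\mathbf K}_T-\mathcal T\widehat{\mathbf K}_W=\mathcal T\widehat{\mathbf K}_B$, with the same $\lambda$ throughout. Fast MFPCA then sets the negative eigenvalues of $\boldsymbol\Theta(\widehat{\mathbf K}_B)$ to zero. We write $\widetilde K_B^+$ for the resulting surface and treat both versions.

We also need the smoothed identity matrix
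$$N=\mathcal T\mathbf I_L,$$
which is a known, nonrandom surface.

## 4 Asymptotic Theory

Limits are taken as $I\to\infty$, and $L$, $c$ and $\lambda$ may depend on $I$. The $L_2$ norm on $\mathcal S$ or $\mathcal S^2$ is $\|\cdot\|$. The class $\mathscr C^p(\mathcal S^2)$ consists of functions with continuous partial derivatives up to order $p$. We write $x\lesssim y$ if $x\le Cy$ for all large $I$, with $C$ independent of $I,J,L,c,\lambda$, and $x\asymp y$ if also $y\lesssim x$. The symbol $\mathcal R$ stands for any sequence of the form
$$\mathcal R=O(h^{2m})+o(h^{2p})+O(\lambda^2h_e^{-2q})+O(I^{-1}).$$

**Assumption 1.** Different subjects are independent. For each $i$, the process $Z_i$, the processes $W_{ij}$ and the errors $\epsilon_{ij\ell}$ are centered and mutually uncorrelated, with the covariances given in Section 2.

**Assumption 2.** The fourth moments of $Z_i(s)$, $W_{ij}(s)$ and $\epsilon_{ij\ell}$ are uniformly bounded.

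**Assumption 3.** (a) $c\to\infty$ and $\lambda\to0$. (b) $c\le\delta_3L$. (c) The empirical distribution function $Q_L$ of the grid satisfies $\sup|Q_L-Q|\le\delta_3h$, where $Q$ is a fixed distribution function on $\mathcal S$ whose density is bounded above and away from zero. Here $\delta_3\le1/2$ is a sufficiently small positive constant depending only on $m$ and $Q$.

These assumptions cover the setting of Cui et al. (2023). Their grid is regular, and whenever $s_\ell\in[(\ell-1)/L,\ell/L]$, part (c) follows from (b) because $|Q_L(s)-s|\le1/L$. In place of (a), they impose the stronger conditions
$$L\ge I^{\delta_1},\qquad I^{\delta_2}\le c=o(I),\qquad \lambda=o(I^{-2q\delta_1})\tag{1}$$
for some $\delta_1,\delta_2>0$. For $K_B,K_W\in\mathscr C^p(\mathcal S^2)$ and $q\le\min(p,m)$, their Theorem 1 asserts
$$\mathbb E\|\widetilde K_B-K_B\|^2=O(L^{-2}h_e^{-1})+\mathcal R,\tag{2}$$
$$\mathbb E\|\widetilde K_W-K_W\|^2=\mathcal R.\tag{3}$$

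**Theorem 1.** *Let Assumptions 1–3 hold, let $K_B,K_W\in\mathscr C^p(\mathcal S^2)$, and let $q\le\min(p,m)$. Then*
$$\mathbb E\|\widetilde K_B-K_B\|^2=\mathcal R,\qquad \mathbb E\|\widetilde K_B^+-K_B\|^2=\mathcal R,\tag{4}$$
$$\mathbb E\|\widetilde K_W-K_W-\sigma^2N\|^2=\mathcal R,\qquad \|N\|^2\asymp L^{-2}h_e^{-1}.\tag{5}$$
*In particular, $\mathbb E\|\widetilde K_W-K_W\|^2=O(L^{-2}h_e^{-1})+\mathcal R$.*

Equation (4) proves (2) and removes its first term. Equation (5) identifies the bias caused by measurement error and gives its exact order, which settles when (3) holds.

**Corollary 1.** *(a) Under the conditions of Theorem 1, the bound (3) holds if and only if $\sigma^4L^{-2}h_e^{-1}=\mathcal R$. In particular, it holds if $\sigma^2=0$ or $L^2h_e\gtrsim I$.*

*(b) Take any fixed model satisfying Assumptions 1 and 2 with $\sigma^2>0$ and $K_B,K_W\in\mathscr C^4(\mathcal S^2)$. Let*
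$$m=p=4,\quad q=2,\quad L=\lceil I^{1/2}\rceil,\quad s_\ell=\ell/L,\quad c=\lfloor\delta_3L\rfloor,\quad 0\le\lambda\le I^{-3}.$$
*Then Assumption 3 and (1) hold for large $I$, and (3) asserts the rate $O(I^{-1})$. However, $\mathbb E\|\widetilde K_W-K_W\|^2\asymp I^{-1/2}$.*

The counterexample allows $\lambda=0$, so the failure of (3) does not depend on how $\mathbf P$ is scaled.

Since $N$ is known, the bias can be subtracted. Cui et al. (2023) suggest adjusting the diagonal of $\widehat{\mathbf K}_T$ when $L$ is small, and we apply that idea to $\widehat{\mathbf K}_W$. Define
$$\check\sigma^2=\frac{\operatorname{tr}(\widehat{\mathbf K}_T-\mathbf S\widehat{\mathbf K}_T\mathbf S)}{L-\operatorname{tr}(\mathbf S^2)},\qquad \check K_W=\widetilde K_W-\check\sigma^2N.$$
Here $\check\sigma^2$ is the grid version of the error variance estimator in their Algorithm 2, with a degrees-of-freedom correction in the denominator. The between-subject estimator is left unchanged.

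**Corollary 2.** *Under the conditions of Theorem 1, $\mathbb E\|\check K_W-K_W\|^2=\mathcal R$. Thus (2) and (3) both hold when $\check K_W$ replaces $\widetilde K_W$.*

## 5 Discussion

The correction changes which level needs a dense grid. Under the conditions of Theorem 1, suppose that $q=p\le m$, $h=O(I^{-1/(2p)})$ and $\lambda=O(I^{-1})$. Since $\lambda^2h_e^{-2q}\le\lambda$, we have $\mathcal R=O(I^{-1})$. Hence $\widetilde K_B$, $\widetilde K_B^+$ and $\check K_W$ attain the parametric rate. If $\sigma^2>0$, the uncorrected $\widetilde K_W$ attains it exactly when $L^2h_e\gtrsim I$.

Like the original theorem, our results concern complete data and known means. We do not treat a smoothing parameter selected from the data.

## Supplementary Material

The conditions of Theorem 1 are in force throughout. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_L^2=L^{-1}\sum_\ell y_\ell^2$ for the grid norm. Where a vector in $\mathbb R^L$ is required, a function stands for its values on the grid. Inequalities between symmetric matrices refer to their quadratic forms.

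### S.1 Splines and the Difference Penalty

We use three standard facts (de Boor, 2001, Chapters IX and XII).

**(F1)** On each knot interval $U\subset\mathcal S$, exactly $m$ B-splines are nonzero, and they form a basis of the polynomials of degree less than $m$.

**(F2)** A polynomial of degree $d<m$ is a spline. For equally spaced knots, its $k$th coefficient is a polynomial in $k$ of degree $d$ (Marsden's identity). In particular, $\mathbf D$ annihilates its coefficients if $d<q$.

**(F3)** If $0\le r<m$ and $f\in C^r(\mathcal S)$, some spline $g$ satisfies $\|g-f\|_\infty\lesssim h^r\omega(f^{(r)},h)$. Here $\omega$ is the modulus of continuity, and the constant depends only on $m$ (Jackson's inequality).

The basis in (F1) is the same for every $U$ after translation and scaling. Equivalence of norms in dimension $m$ therefore gives, for $g=\mathbf b^T\theta$,
$$\sum_{k:\,B_k\not\equiv0\text{ on }U}\theta_k^2\ \asymp\ h^{-1}\int_Ug^2\ \asymp\ \sup_U\{g^2+h^2(g')^2\}.\tag{S1}$$

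Part (a) of the next lemma is classical (Zhou et al., 1998). Part (b) is an analogue for difference penalties of the penalty bound in Proposition 2.1 of Huang and Su (2021).

**Lemma 1.** *For every spline $g=\mathbf b^T\theta$ and every $f\in C^q(\mathcal S)$:*

*(a) $\|g\|_L^2\asymp\|g\|^2\asymp h|\theta|^2$;*

*(b) $\theta^T\mathbf P\theta\lesssim h^{-2q}\|g-f\|_\infty^2+\|f^{(q)}\|_\infty^2$.*

*Proof.* (a) Summing (S1) over $U$ shows that $\|g\|^2\asymp h|\theta|^2$ and that $g^2$ has total variation $\operatorname{TV}(g^2)\lesssim h^{-1}\|g\|^2$. Integration by parts gives
$$\Big|\,\|g\|_L^2-\int g^2\,dQ\,\Big|\le\sup|Q_L-Q|\,\operatorname{TV}(g^2)\le C\delta_3\|g\|^2,$$
with $C$ depending only on $m$. Since $\int g^2dQ\asymp\|g\|^2$ and $\delta_3$ is small, (a) follows.

(b) The entry $(\mathbf D\theta)_k$ involves only $\theta_k,\dots,\theta_{k+q}$. Within $\mathcal S$, the corresponding B-splines are supported in an interval $V$ of length $O(h)$. Let $f_0$ be the Taylor polynomial of $f$ of degree $q-1$ at a point of $V$. By (F2), replacing $g$ by $g-f_0$ does not change $\mathbf D\theta$. Applying (S1) to $g-f_0$ gives
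$$|(\mathbf D\theta)_k|\lesssim\sup_V|g-f_0|\lesssim\|g-f\|_\infty+h^q\|f^{(q)}\|_\infty.$$
Square, sum over the fewer than $h^{-1}$ values of $k$, and multiply by $h^{1-2q}$. ∎

### S.2 The Univariate Smoother

By Lemma 1(a), $\mathbf G_L\asymp h\mathbf I_c$, so $\mathbf A$ is invertible. Let $0\le\rho_1\le\dots\le\rho_c$ be the eigenvalues of $\mathbf G_L^{-1}\mathbf P$. The nonzero eigenvalues of the symmetric matrix $\mathbf S$ are those of $\mathbf A^{-1}\mathbf G_L$, namely $(1+\lambda\rho_k)^{-1}$, as in Demmler and Reinsch (1975). In particular, $0\le\mathbf S\le\mathbf I_L$.

For $y\in\mathbb R^L$, the fitted spline $Ty=\mathbf b^T\mathbf A^{-1}\mathbf B^Ty/L$ has grid values $\mathbf Sy$. Hence
$$\|Ty\|\asymp\|Ty\|_L\le\|y\|_L.\tag{S2}$$

**Lemma 2.** *Let $K\in\mathscr C^p(\mathcal S^2)$. Uniformly over the sections $f=K(s,\cdot)$, $s\in\mathcal S$,*
$$\|Tf-f\|^2+\|Tf-f\|_L^2=O(h^{2m})+o(h^{2p})+O(\lambda^2h_e^{-2q}).$$

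*Proof.* Take $g=\mathbf b^T\theta$ from (F3) with $r=\min(p,m-1)$. If $p\ge m$, then $\|g-f\|_\infty=O(h^m)$ because $\partial_t^mK$ is bounded. If $p<m$, then $\|g-f\|_\infty=o(h^p)$ because $\partial_t^pK$ is uniformly continuous. Both bounds are uniform in $s$, and both are $O(h^q)$. Lemma 1(b) therefore gives $\theta^T\mathbf P\theta\lesssim1$.

Write
$$Tf-f=T(f-g)+(g-f)-(g-Tg).$$
By (S2), the first two terms are $\lesssim\|g-f\|_\infty$ in both norms. The spline $g-Tg$ has coefficient vector
$$u=\theta-\mathbf A^{-1}\mathbf G_L\theta=\lambda\mathbf A^{-1}\mathbf P\theta.$$
Since $\mathbf D$ has operator norm at most $2^q$, we have $h^{2q}\mathbf P\lesssim h\mathbf I_c\lesssim\mathbf A$. Also $\lambda\mathbf P\le\mathbf A$. Together these give $\mathbf P\lesssim h_e^{-2q}\mathbf A$. By the Cauchy–Schwarz inequality,
$$u^T\mathbf Au=\lambda u^T\mathbf P\theta\le\lambda(u^T\mathbf Pu)^{1/2}(\theta^T\mathbf P\theta)^{1/2}\lesssim\lambda h_e^{-q}(u^T\mathbf Au)^{1/2}.$$
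Thus $\|g-Tg\|^2\asymp\|g-Tg\|_L^2\le u^T\mathbf Au\lesssim\lambda^2h_e^{-2q}$. ∎

The last lemma is needed only for the order of $\|N\|$. It uses the familiar comparison of a banded Toeplitz matrix with a circulant (Gray, 2006). Eigenvalue bounds for the difference penalty also appear in Xiao (2019).

**Lemma 3.** $\operatorname{tr}(\mathbf S^4)\asymp h_e^{-1}$.

*Proof.* Let $\nu_1\le\dots\le\nu_c$ be the eigenvalues of $\mathbf D^T\mathbf D$. Since $\mathbf G_L\asymp h\mathbf I_c$, the min–max principle gives $\rho_k\asymp c^{2q}\nu_k$. So $\operatorname{tr}(\mathbf S^4)\asymp\sum_k\varphi(\nu_k)$, where $\varphi(x)=(1+\lambda c^{2q}x)^{-4}$.

Append $q$ rows to $\mathbf D$ to obtain the circulant matrix $\mathbf C$ of cyclic $q$th differences. The eigenvalues of $\mathbf C^T\mathbf C$ are
$$|2\sin(\pi j/c)|^{2q}\asymp(|j|/c)^{2q},\qquad -c/2<j\le c/2.$$
List them as $\nu_1^\circ\le\dots\le\nu_c^\circ$. The matrix $\mathbf C^T\mathbf C-\mathbf D^T\mathbf D$ is positive semi-definite of rank at most $q$. By min–max again, $\nu_k\le\nu_k^\circ$ for all $k$, and $\nu_k^\circ\le\nu_{k+q}$ for $k\le c-q$. Because $\varphi$ is nonincreasing with values in $[0,1]$, the sum $\sum_k\varphi(\nu_k)$ is within $q$ of
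$$\sum_k\varphi(\nu_k^\circ)\asymp\sum_{-c/2<j\le c/2}(1+\lambda j^{2q})^{-4}.$$
The last sum is at most $c$. For $\lambda>0$ it is also at most $1+C\lambda^{-1/(2q)}$, by comparison with an integral. Each of its terms with $|j|<h_e^{-1}/2$ is at least $1/16$. Since $h_e\to0$, the result follows. ∎

### S.3 Proof of Theorem 1

The surface $\mathcal T\mathbf M$ is a spline in each variable, with grid values $\mathbf{SMS}$. Applying Lemma 1(a) in each variable gives
$$\|\mathcal T\mathbf M\|\asymp L^{-1}\|\mathbf{SMS}\|_F\le L^{-1}\|\mathbf M\|_F.\tag{S3}$$

For $j\ne k$, the vector $\mathbf Y_{ij}-\mathbf Y_{ik}$ has covariance $2(\mathbf K_W+\sigma^2\mathbf I_L)$. Hence
$$\mathbb E\widehat{\mathbf K}_T=\mathbf K_T+\sigma^2\mathbf I_L,\qquad
\mathbb E\widehat{\mathbf K}_W=\mathbf K_W+\sigma^2\mathbf I_L,\qquad
\mathbb E\widehat{\mathbf K}_B=\mathbf K_B.$$
Put $\boldsymbol\Delta_\alpha=\widehat{\mathbf K}_\alpha-\mathbb E\widehat{\mathbf K}_\alpha$ for $\alpha\in\{T,W,B\}$. By linearity,
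$$\begin{aligned}
\widetilde K_B-K_B&=\mathcal T\boldsymbol\Delta_B+(\mathcal T\mathbf K_B-K_B),\\
\widetilde K_W-K_W-\sigma^2N&=\mathcal T\boldsymbol\Delta_W+(\mathcal T\mathbf K_W-K_W).
\end{aligned}\tag{S4}$$

*Variance.* Each entry of $\widehat{\mathbf K}_\alpha$ is an average of $I$ independent variables, one per subject. Each variable is a linear combination of products $Y_{ij\ell}Y_{ik\ell'}$ whose coefficients have absolute sum at most $3$. Its second moment is therefore at most $9\sup\mathbb EY_{ij\ell}^4$. By Assumption 2 and (S3),
$$\mathbb E\|\mathcal T\boldsymbol\Delta_\alpha\|^2\lesssim L^{-2}\,\mathbb E\|\boldsymbol\Delta_\alpha\|_F^2\lesssim I^{-1}.\tag{S5}$$

*Smoothing bias.* As is usual for tensor products, we smooth one variable at a time. Let $K$ be $K_B$ or $K_W$, and put $F(s,t)=[TK(s,\cdot)](t)-K(s,t)$. Then
$$[TF(\cdot,t)](s)=(\mathcal T\mathbf K)(s,t)-[TK(\cdot,t)](s).$$
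Since $K$ is symmetric, this gives
$$(\mathcal T\mathbf K-K)(s,t)=[TF(\cdot,t)](s)+F(t,s).$$
Apply (S2) for each $t$, and then Lemma 2:
$$\|\mathcal T\mathbf K-K\|^2\lesssim\frac1L\sum_\ell\|F(s_\ell,\cdot)\|^2+\|F\|^2\le2\sup_s\|F(s,\cdot)\|^2=\mathcal R.\tag{S6}$$
Equations (S4)–(S6) prove the first statements in (4) and (5).

*Measurement error.* By (S3) and Lemma 3,
$$\|N\|^2\asymp L^{-2}\operatorname{tr}(\mathbf S^4)\asymp L^{-2}h_e^{-1}.$$

*Truncation.* Setting negative eigenvalues to zero is the Frobenius projection onto the closed convex cone of positive semi-definite matrices. That cone contains $\boldsymbol\Theta(\mathbf K_B)$, so the projection does not increase the distance from $\boldsymbol\Theta(\widehat{\mathbf K}_B)$ to $\boldsymbol\Theta(\mathbf K_B)$. By Lemma 1(a) in each variable, a surface with coefficient matrix $\boldsymbol\Theta$ has $L_2$ norm $\asymp h\|\boldsymbol\Theta\|_F$. Hence
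$$\|\widetilde K_B^+-\mathcal T\mathbf K_B\|\lesssim\|\mathcal T\boldsymbol\Delta_B\|,$$
and (S5) and (S6) give the second statement in (4). ∎

The last step also applies if truncation is performed on $\mathbf G^{1/2}\boldsymbol\Theta\mathbf G^{1/2}$, where $\mathbf G=\int\mathbf b\mathbf b^T$, because the Frobenius norm of that matrix equals the $L_2$ norm of the surface.

### S.4 Proofs of the Corollaries

*Proof of Corollary 1.* By (5) and the triangle inequality,
$$\Big\{\big(\mathbb E\|\widetilde K_W-K_W\|^2\big)^{1/2}-\sigma^2\|N\|\Big\}^2=\mathcal R.\tag{S7}$$
Together with $\|N\|^2\asymp L^{-2}h_e^{-1}$, this proves (a).

In (b), the grid is regular, $c\le\delta_3L$, and (1) holds for large $I$ with $\delta_1=1/2$ and $\delta_2=1/3$. Since $\lambda^{1/4}\le I^{-3/4}$, eventually $h_e=h\asymp I^{-1/2}$. Both $h^8$ and $\lambda^2h_e^{-4}$ are $O(I^{-4})$, so $\mathcal R=O(I^{-1})$. On the other hand, $\|N\|^2\asymp I^{-1/2}$. The claim follows from (S7). ∎

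*Proof of Corollary 2.* Substituting $\widehat{\mathbf K}_T=\mathbf K_T+\sigma^2\mathbf I_L+\boldsymbol\Delta_T$ gives
$$\check\sigma^2-\sigma^2=\frac{\operatorname{tr}\{(\mathbf I_L+\mathbf S)(\mathbf I_L-\mathbf S)(\mathbf K_T+\boldsymbol\Delta_T)\}}{L-\operatorname{tr}(\mathbf S^2)}.$$
The denominator is at least $L-c\ge L/2$. Also $\|\mathbf I_L+\mathbf S\|_F\le2L^{1/2}$, and $\|N\|\lesssim L^{-1/2}$ by (S3). The Cauchy–Schwarz inequality for the trace yields
$$\mathbb E\|(\check\sigma^2-\sigma^2)N\|^2\lesssim L^{-2}\|(\mathbf I_L-\mathbf S)\mathbf K_T\|_F^2+L^{-2}\,\mathbb E\|\boldsymbol\Delta_T\|_F^2.$$
The first term is the average of $\|f-Tf\|_L^2$ over the sections $f=K_T(s_\ell,\cdot)$, so it is $\mathcal R$ by Lemma 2. The second is $O(I^{-1})$ by (S5). Combining this bound with (5) completes the proof. ∎

## References

Berger M and Holzmann H (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

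Claeskens G, Krivobokova T, and Opsomer JD (2009). Asymptotic properties of penalized spline estimators. Biometrika, 96(3):529–544.

Cui E, Li R, Crainiceanu CM, and Xiao L (2023). Fast multilevel functional principal component analysis. Journal of Computational and Graphical Statistics, 32(2):366–377.

de Boor C (2001). A Practical Guide to Splines, revised edition. Springer, New York.

Demmler A and Reinsch C (1975). Oscillation matrices with spline smoothing. Numerische Mathematik, 24:375–382.

Di C, Crainiceanu CM, Caffo BS, and Punjabi NM (2009). Multilevel functional principal component analysis. The Annals of Applied Statistics, 3(1):458–488.

Eilers PHC and Marx BD (1996). Flexible smoothing with B-splines and penalties. Statistical Science, 11:89–121.

Gray RM (2006). Toeplitz and circulant matrices: A review. Foundations and Trends in Communications and Information Theory, 2(3):155–239.

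Huang JZ and Su Y (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: Rates of convergence. The Annals of Statistics, 49(6):3383–3407.

Xiao L (2019). Asymptotic theory of penalized splines. Electronic Journal of Statistics, 13(1):747–794.

Xiao L (2020). Asymptotic properties of penalized splines for functional data. Bernoulli, 26(4):2847–2875.

Xiao L, Zipunnikov V, Ruppert D, and Crainiceanu C (2016). Fast covariance estimation for high-dimensional functional data. Statistics and Computing, 26(1):409–421.

Yao F, Müller H-G, and Wang J-L (2005). Functional data analysis for sparse longitudinal data. Journal of the American Statistical Association, 100(470):577–590.

Zhou S, Shen X, and Wolfe DA (1998). Local asymptotics for regression splines and confidence regions. The Annals of Statistics, 26(5):1760–1782.
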